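\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Gap}{\mathsf{GapTest}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Adversarial Robustness for Small Frequency Moments\\ via a Chain of Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

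\begin{document}
\maketitle

\begin{abstract}
We consider moment estimation on turnstile streams whose updates are chosen by an
adversary who sees every earlier output. Gribelyuk, Lin, Woodruff, Yu, and Zhou
recently showed that for each $p\in[0,2]$, the moment $F_p$ can be tracked to within a
factor of $1\pm\eps$ in this model using $\poly(1/\eps,\log n)$ bits. Their algorithm
recursively solves regularized regression problems in an implicit Hilbert space.
We give a short proof of their theorem with no regression and no accumulation of
estimates. Comparing $F_p$ to a threshold is a linear classification problem with
margin $\Omega(\eps)$, and we solve it with a chain of $\calO(\log n)$ perceptrons, each
trained by the one above it. The analysis consists of two inner product inequalities
and a counting argument. The only streaming result it uses is the existence of
oblivious $F_p$ estimators.
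\end{abstract}

\section{Introduction}
A streaming algorithm reads a long sequence of updates once and reports statistics of
the data from a small summary. Its guarantees are traditionally proved for an
\emph{oblivious} stream, that is, one chosen independently of the algorithm's random
bits. Such proofs say nothing once the source of the updates can react to the
algorithm's answers, because the answers carry information about those bits.

\paragraph{Adversarially robust streaming.}
We work in the model of Ben-Eliezer, Jayaram, Woodruff, and Yogev~\cite{BJWY22}.
A frequency vector starts at $\bx^{(0)}=\mathbf{0}\in\mathbb{Z}^n$. In round $t\in[m]$,
a computationally unbounded adversary who knows all previous outputs picks an update
$u_t=(a_t,\Delta_t)\in[n]\times\mathbb{Z}$. Adding $\Delta_t$ to coordinate $a_t$ of
$\bx^{(t-1)}$ gives $\bx^{(t)}$, and the algorithm then answers with a number $Z_t$.
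Updates and coordinates may have either sign. As usual, $m$ and all $|\Delta_t|$ are
at most $\poly(n)$.

\begin{definition}[\cite{BJWY22}]
An algorithm is an adversarially robust $(1+\eps)$-approximation for a function $f$,
with failure probability $\delta$, if against every adversary,
\[\mathbf{Pr}\left[\,|Z_t-f(\bx^{(t)})|\le\eps\cdot f(\bx^{(t)})
\text{ for all }t\in[m]\,\right]\ge1-\delta.\]
\end{definition}

\paragraph{Moment and distinct element estimation.}
Let $F_p(\bx)=\sum_i|x_i|^p$ for $p>0$, and let $F_0(\bx)$ count the nonzero
coordinates of $\bx$. For $p\in[0,2]$, space $\poly(1/\eps,\log n)$ has long been known to
suffice on oblivious streams~\cite{AMS99,Ind06,KNW10a,KNW10b}, and it also suffices on
adaptive streams without deletions~\cite{BJWY22,WZ21}. With deletions, small linear
sketches can be broken~\cite{HW13,GLW24,GLW25}. See~\cite{WZ26} for a general account
of the area.

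Gribelyuk, Lin, Woodruff, Yu, and Zhou overcame this obstacle for $F_2$ by starting
new sketches in the middle of the stream~\cite{GLW26a}, and then extended the result to
all $p\in[0,2]$~\cite{GLW26b}. Later work reduced the space for $p=2$ to
$\eps^{-2}\polylog(n)$~\cite{GLL26} and obtained algorithms that are both private and
robust, with larger error and space~\cite{CGMS26}. For $p<2$, we are aware of no
argument other than that of~\cite{GLW26b} that gives a $(1+\eps)$-approximation in
polylogarithmic space.

\subsection{Our Contributions}
We give a simpler proof of the main theorem of~\cite{GLW26b}.

\begin{theorem}[Robust $F_p$ moment estimation]
\label{thm:main}
Fix $p\in[0,2]$. For every $\eps\in(0,1)$, the moment $F_p$ has an adversarially robust
$(1+\eps)$-approximation on turnstile streams of length $m=\poly(n)$, with failure
probability $1/\poly(n)$, that stores $\poly(1/\eps,\log n)$ bits.
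\end{theorem}

The same algorithm handles every $p$, including $p=0$ and $p=2$. It uses an oblivious
estimator only by starting a copy, feeding it updates, and reading its answers, so the
estimator need not be a linear sketch. The resulting bound is
$\tilde{\calO}(\eps^{-11}\log^{10}n)$ bits, which we have not tried to optimize.

\subsection{Technical Overview}

\paragraph{The previous approach.}
The algorithm of~\cite{GLW26b} views $F_p(\bx-\by)$ as a squared Hilbert space distance.
It splits this distance at a learned intermediate point and estimates one of the two
parts recursively. The point is found by affinely constrained ridge regression on an
estimated Gram matrix. The analysis therefore needs condition number and coefficient
bounds, an identity that merges many recursive calls into one, a norm bound for the
input to that call, and a progress argument for approximate projections. This yields
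additive error under a promise on the size of $F_p$, and a search over scales removes
the promise.

\paragraph{Passing down a sign.}
We only decide whether $F_p(\bx^{(t)})\le R$ or $F_p(\bx^{(t)})\ge(1+\eps)R$, for a fixed
$R$. The kernel $e^{-F_p/R}$ gives a map $\psi$ from $\mathbb{Z}^n$ to \emph{unit} vectors
under which the two cases are separated by a hyperplane with margin $\Omega(\eps)$.
Moreover, $\ip{\psi(\bx^{(s)})}{\psi(\bx^{(t)})}$ depends only on the updates after round
$s$. A perceptron's hypothesis is a combination of the examples on which it was
corrected. We can thus evaluate it by starting one fresh oblivious estimator at each
correction.

\paragraph{A chain of perceptrons.}
The top level evaluates the true hyperplane. Each lower level $i$ is a perceptron that
is corrected by level $i+1$, and it is erased every $2^i$ rounds and whenever a higher
level changes. Only level $0$ speaks to the adversary. The randomness of level $i$
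therefore affects the stream only through the corrections that this level gives and
receives. There are few of these before it is erased, so a union bound over them
proves robustness.

The one point requiring care is that each student is also a teacher. If it retained
only a constant fraction of its teacher's margin, then $\log m$ levels would cost a
polynomial factor. The damped update $\bv\gets(1-\eta)\bv\pm\eta\,\psi(\bx^{(t)})$ loses only
an additive $\calO(\eta)$ in the squared margin per level, and it never requires us to
compute a norm.

\paragraph{Origins of the ideas.}
A hierarchy of restarted learners with fresh randomness, whose bounded number of
mistakes protects the older sketches, is the estimator-corrector-learner framework
of~\cite{GLW26a}. Working implicitly in a Hilbert space, with a list of hard queries
and one copy of the algorithm per scale, is due to~\cite{GLW26b}. A chain in which
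each learner checks its neighbor also appears in the adaptive data analysis mechanism
of~\cite{GLL26}. Our union bound is the computation paths method of~\cite{BJWY22}.
The kernel is classical~\cite{Sch38}, and we realize it by Fourier features as
in~\cite{RR07}. The update is a fixed-step form of Gilbert's iteration~\cite{Gil66},
or equivalently a kernel perceptron with weight decay~\cite{KSW01}, and its analysis
follows the pattern of Novikoff's~\cite{Nov62}. Our contribution is the observation
that chaining such classifiers can replace the recursive estimation of distances.

\section{Preliminaries}

\subsection{Notation}
We let $[m]=\{1,\ldots,m\}$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to a real
Hilbert space, and $\tilde{\calO}$ hides factors polynomial in $\log\frac1\eps$ and
$\log\log n$. By decreasing $\eps$ by a factor of at most two, we assume that $1/\eps$ is
an integer.

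Given a threshold $R>0$, we say that $\bx\in\mathbb{Z}^n$ has \emph{label} $+1$ if
$F_p(\bx)\le R$ and label $-1$ if $F_p(\bx)\ge(1+\eps)R$. Other vectors have no label.
We set
\[K(\bx)=\frac{1+e^{-F_p(\bx)/R}}{2},\qquad\gamma=\frac{\eps}{20}.\]
The values of $K$ on the two classes are separated by a gap of length
$\frac{1-e^{-\eps}}{2e}\ge\frac{1-1/e}{2e}\,\eps>\frac{\eps}{9}>2\gamma+\frac{\eps}{100}$.
Hence we can fix a multiple $\theta\in[0,1]$ of $\eps/100$ such that
\begin{equation}
\label{eq:gap}
\sigma\cdot(K(\bx)-\theta)\ge\gamma\qquad\text{whenever $\bx$ has label $\sigma$.}
\end{equation}

\subsection{Preliminaries for Small Moment Estimation}
We use two classical results. The first is the existence of symmetric stable laws: for
$p\in(0,2]$ and $R>0$, the function $z\mapsto e^{-|z|^p/R}$ is the characteristic function
of a real random variable~\cite{Fel71}. It gives the following embedding, which appears
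only in the analysis.

\begin{lemma}[Embedding into the sphere]
\label{lem:embed}
Let $p\in[0,2]$. There is a real Hilbert space containing unit vectors $\psi(\bx)$,
$\bx\in\mathbb{Z}^n$, and a vector $\bw$ with $\|\bw\|\le\gamma$, such that for all
$\bx,\by\in\mathbb{Z}^n$,
\[\ip{\psi(\bx)}{\psi(\by)}=K(\bx-\by),\qquad\ip{\bw}{\psi(\bx)}=\gamma\,(K(\bx)-\theta).\]
\end{lemma}
\begin{proof}
Let $\ba\in\mathbb{R}^n$ have independent coordinates. For $p>0$, they follow the stable
law above. For $p=0$, each is $0$ with probability $e^{-1/R}$ and otherwise uniform on
$[0,2\pi]$, so its characteristic function equals $e^{-1/R}$ at every nonzero integer.
In both cases, $\mathbb{E}\cos(\ba^\top\bx)=e^{-F_p(\bx)/R}$ for $\bx\in\mathbb{Z}^n$.
In the space of square-integrable $\mathbb{R}^3$-valued functions of $\ba$, take
\[\psi(\bx)=\tfrac{1}{\sqrt2}\left(\cos(\ba^\top\bx),\,\sin(\ba^\top\bx),\,1\right),\qquad
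\bw=\tfrac{\gamma}{\sqrt2}\left(1,\,0,\,1-2\theta\right).\]
Then $\ip{\psi(\bx)}{\psi(\by)}=\frac12\left(\mathbb{E}\cos(\ba^\top(\bx-\by))+1\right)$ and
$\ip{\bw}{\psi(\bx)}=\frac\gamma2\left(\mathbb{E}\cos(\ba^\top\bx)+1-2\theta\right)$, which are the
claimed values. Finally, $K(\mathbf{0})=1$ and $|1-2\theta|\le1$ give the norm bounds.
\end{proof}

The second result is oblivious moment estimation, amplified by taking medians.

\begin{theorem}[\cite{AMS99,Ind06,KNW10a,KNW10b}]
\label{thm:oblivious}
Fix $p\in[0,2]$ and let $\eta,\delta_0\in(0,\frac12]$. There is an algorithm that, on any
fixed turnstile stream of length at most $\poly(n)$, returns $F_p$ to within a factor of
$1\pm\eta$ with probability at least $1-\delta_0$. It stores
$\calO(\eta^{-2}\log^2n\log\frac{1}{\delta_0})$ bits, including its random seed.
\end{theorem}

A \emph{tracker started in round $s$} is a copy of this algorithm, with independent
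randomness, that receives $u_{s+1},u_{s+2},\ldots$. Its \emph{reading} in round $t>s$ is
the estimate of $K(\bx^{(t)}-\bx^{(s)})$ obtained by substituting its answer into the
formula for $K$ and evaluating to within $\eta/2$, as a multiple of $\eta/2$. Its reading
in round $s$ is defined to be the exact value $K(\mathbf{0})=1$.

A reading is \emph{accurate} if it is within $\eta$ of $K(\bx^{(t)}-\bx^{(s)})$. If $z\ge0$
and $|\tilde z-z|\le\eta z$, then $|e^{-\tilde z}-e^{-z}|\le\eta ze^{-z/2}\le\eta$. So after any
fixed sequence of updates, the reading is accurate with probability at least
$1-\delta_0$, however large $F_p$ is.

\section{Robust \texorpdfstring{$F_p$}{Fp} Algorithm for \texorpdfstring{$p\in[0,2]$}{p in [0,2]}}
Section~\ref{sec:gap} gives an algorithm $\Gap(R,\delta)$ that, with probability at least
$1-\delta$, outputs the label of $\bx^{(t)}$ in every round in which there is one.
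Section~\ref{sec:mult} deduces Theorem~\ref{thm:main}.

\subsection{Subroutine for a Single Threshold}
\label{sec:gap}
The algorithm has levels $0,1,\ldots,H$, where $H=\lfloor\log_2m\rfloor+1$. Its step size
and margins are
\[\eta=\frac{\gamma^2}{8H+9},\qquad\tau_i=8(i+1)\eta,\qquad\text{so that}\quad
\tau_{i+1}-\tau_i=8\eta\quad\text{and}\quad\tau_H=\gamma^2-\eta.\]
All trackers use accuracy $\eta$ and failure probability $\delta_0$, where
\[L=\left\lceil\frac1\eta\ln\frac1\eta\right\rceil,\qquad M=L(L+3),\qquad
\delta_0=\frac{\delta}{Hm^2(4m+1)^M}.\]

\paragraph{Lists and scores.}
Level $H$ consists of a single tracker $T_{H,0}$, started in round $0$. Each level $i<H$
keeps a list $\calL_i$, initially empty, of pairs $(\sigma,s)$ consisting of a sign and a
round. For each round $s$ occurring in $\calL_i$, it also keeps a tracker $T_{i,s}$ started
in that round. To \emph{clear} a list is to empty it and discard its trackers.

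Each level has a \emph{hypothesis} $\bv_i$, which is not stored, and a \emph{score} $h_i$,
which is computed from the readings $T_{i,s}(t)$ of the current round $t$. At the top,
$\bv_H=\bw$ and $h_H=\gamma\,(T_{H,0}(t)-\theta)$. For $i<H$, if $\calL_i$ currently equals
$(\sigma_1,s_1),\ldots,(\sigma_k,s_k)$, then
\[\bv_i=\sum_{j=1}^k\eta(1-\eta)^{k-j}\sigma_j\,\psi(\bx^{(s_j)}),\qquad
h_i=\sum_{j=1}^k\eta(1-\eta)^{k-j}\sigma_j\,T_{i,s_j}(t).\]
Thus appending $(\sigma,t)$ to $\calL_i$ replaces $\bv_i$ by
$(1-\eta)\bv_i+\eta\sigma\psi(\bx^{(t)})$. The weights sum to $1-(1-\eta)^k\le1$. By
Lemma~\ref{lem:embed}, if the readings of round $t$ are accurate, then throughout that
round,
\begin{equation}
\label{eq:score}
\left|h_i-\ip{\bv_i}{\psi(\bx^{(t)})}\right|\le\eta\qquad\text{for all }0\le i\le H.
\end{equation}

\begin{algorithm}[H]
\caption{Round $t$ of $\Gap(R,\delta)$. Scores always refer to the current lists.}
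\label{alg:gap}
\begin{algorithmic}[1]
\State Clear every list $\calL_i$ such that $2^i$ divides $t$ \label{line:clear}
\State Pass $u_t$ to all remaining trackers and read them \label{line:read}
\For{$i=H-1,\ldots,0$}
\While{some $\sigma\in\{\pm1\}$ has $\sigma h_{i+1}\ge\tau_{i+1}$ and $\sigma h_i<\tau_i$}
\State Append $(\sigma,t)$ to $\calL_i$, and start $T_{i,t}$ unless it is already running
\State Clear $\calL_0,\ldots,\calL_{i-1}$
\State Abort if $|\calL_i|=L$ \Comment{All outputs after an abort are $+1$}
\EndWhile
\EndFor
\State Output $+1$ if $h_0\ge0$ and $-1$ otherwise
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm analysis.}
Call a round \emph{good} if all readings in it and in all earlier rounds are accurate.
The next three lemmas are deterministic.

\begin{lemma}[Bounded norm]
\label{lem:norm}
At every moment of a good round, $\|\bv_i\|^2\le\tau_i+2\eta$ for all $0\le i\le H$.
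\end{lemma}
\begin{proof}
At the top, $\|\bw\|^2\le\gamma^2=\tau_H+\eta$. Let $i<H$ and $b=\tau_i+2\eta$. The bound holds
for an empty list. When $(\sigma,t)$ is about to be appended, we have $\sigma h_i<\tau_i$, so
$\sigma\ip{\bv_i}{\psi(\bx^{(t)})}\le b-\eta$ by~\eqref{eq:score}. If $\|\bv_i\|^2\le b$ at that
moment, then
\begin{align*}
\|(1-\eta)\bv_i+\eta\sigma\psi(\bx^{(t)})\|^2
&\le(1-\eta)^2b+2\eta(1-\eta)(b-\eta)+\eta^2\\
&=(1-\eta^2)b-\eta^2(1-2\eta)\le b.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Bounded list size]
\label{lem:list}
At every moment of a good round, each list has fewer than $L$ entries. In particular,
the algorithm does not abort in a good round.
\end{lemma}
\begin{proof}
Suppose that $\calL_i$ has $k$ entries. Any step that changes $\bv_{i+1}$ also clears
$\calL_i$, so each entry $(\sigma,s)$ was appended while $\bv_{i+1}$ had its present value.
The loop condition and~\eqref{eq:score} then give
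$\sigma\ip{\bv_{i+1}}{\psi(\bx^{(s)})}\ge\tau_{i+1}-\eta$. Taking the weighted sum over the
entries and applying Lemma~\ref{lem:norm},
\[\left(1-(1-\eta)^k\right)(\tau_{i+1}-\eta)\le\ip{\bv_{i+1}}{\bv_i}
\le\frac{\|\bv_{i+1}\|^2+\|\bv_i\|^2}{2}
\le\frac{\tau_{i+1}+\tau_i}{2}+2\eta=\tau_{i+1}-2\eta.\]
Rearranging gives $\eta\le(1-\eta)^k(\tau_{i+1}-\eta)<e^{-\eta k}$, and so
$k<\frac1\eta\ln\frac1\eta\le L$.
\end{proof}

\begin{lemma}[Correctness]
\label{lem:correct}
If round $t$ is good and $\bx^{(t)}$ has label $\sigma$, then the output is $\sigma$.
\end{lemma}
\begin{proof}
By~\eqref{eq:gap}, Lemma~\ref{lem:embed}, and~\eqref{eq:score}, we have
$\sigma h_H\ge\gamma^2-\eta=\tau_H$. Suppose that $\sigma h_{i+1}\ge\tau_{i+1}$ when the while
loop of level $i$ begins. This loop does not change $h_{i+1}$, and it ends without
aborting by Lemma~\ref{lem:list}. It therefore ends with $\sigma h_i\ge\tau_i$. By induction,
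$\sigma h_0\ge\tau_0>0$ at the end of the round.
\end{proof}

It remains to show that the adversary cannot make a tracker fail.

\begin{lemma}[Robustness]
\label{lem:robust}
Against every adversary, all rounds are good with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
By conditioning on its coins, we may assume that the adversary is deterministic.
Assign an independent random tape in advance to each potential tracker $T_{i,s}$.
Let $\calE_{i,s}$ be the event that some round is not good and $T_{i,s}$ has an inaccurate
reading in the first such round. A tracker is exact in the round in which it starts,
and trackers of level $0$ are discarded at the beginning of the next round. Hence only
the at most $Hm$ events with $i\ge1$ can occur, and it suffices to bound the probability
of each by $\delta/(Hm)$.

Fix $i\ge1$ and $s$, and fix the tapes of all trackers other than $T=T_{i,s}$. This
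determines the execution through the end of round $s$. Call a pair $(\rho,t)$ with $t>s$
\emph{relevant} if, when $T$ has tape $\rho$, all rounds before $t$ are good and $T$ is read
in line~\ref{line:read} of round $t$. The \emph{record} of such a pair lists, in order,
the round, level, and sign of every append to $\calL_i$ or $\calL_{i-1}$ during rounds
$s+1,\ldots,t-1$. For $i=H$, only $\calL_{H-1}$ is involved.

\medskip\noindent\emph{The record has length at most $M$.}
The tracker $T$ survives rounds $s+1,\ldots,t-1$. So during these rounds $\calL_i$ is not
cleared and no higher list receives an entry. Also, none of these rounds is a multiple
of $2^i$; for $i=H$ this holds because $2^H>m$. Consequently at most one of them is a
multiple of $2^{i-1}$. By Lemma~\ref{lem:list}, there are at most $L$ appends to $\calL_i$.
Thus $\calL_{i-1}$ is cleared at most $L+1$ times, and by Lemma~\ref{lem:list} again, it
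receives at most $L(L+2)$ appends. The total is at most $L(L+3)=M$.

\medskip\noindent\emph{The round $t$ and the record determine $u_{s+1},\ldots,u_t$.}
The readings of $T$ enter only the score $h_i$. Since $i\ge1$, this score is used only in
the loop conditions of levels $i$ and $i-1$. We can therefore replay rounds
$s+1,\ldots,t-1$ without knowing $\rho$. In each round, we obtain the update from the
adversary, copy the appends at levels $i$ and $i-1$ from the record, and carry out all
other steps, omitting $T$, with the fixed tapes. This reproduces the outputs through
round $t-1$, and hence the updates through round $t$.

\medskip
A record is a string of length at most $M$ over an alphabet of size $4m$. So as
$(\rho,t)$ ranges over all relevant pairs, the sequence $(u_{s+1},\ldots,u_t)$ ranges over a
family of at most $m(4m+1)^M$ streams. This family is determined by the adversary and
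the fixed tapes, and does not depend on the actual tape of $T$. If $\calE_{i,s}$ occurs,
then the actual tape yields an inaccurate reading at the end of some stream in the
family. By Theorem~\ref{thm:oblivious} and a union bound, this has probability at most
$m(4m+1)^M\delta_0=\delta/(Hm)$.
\end{proof}

\subsection{Achieving Multiplicative Error}
\label{sec:mult}
Since $\Gap$ needs no promise on the size of $F_p$, we can run it at all scales side by
side.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The frequency vector is integral, so $F_p(\bx^{(t)})\in\{0\}\cup[1,U]$ for some
$U=\poly(n)$. Let $R_j=\frac12(1+\eps)^j$, and let $J=\calO(\frac1\eps\log n)$ be the first
index with $R_J\ge U$. For any desired constant $c>0$, run independent copies of
$\Gap(R_j,\delta)$ for $j=0,\ldots,J$, with $\delta=n^{-c}/(J+1)$. In each round, find the
least $j$ whose copy outputs $+1$. Return $Z_t=R_j$ if $j\ge1$, and return $Z_t=0$ if $j=0$
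or there is no such $j$.

From the viewpoint of any one copy, the adversary and the remaining copies together
form a single adversary with independent coins. By Lemmas~\ref{lem:correct}
and~\ref{lem:robust}, with probability at least $1-n^{-c}$, no copy ever outputs the wrong
sign on a vector that has a label for its threshold. Assume this event, and let
$F=F_p(\bx^{(t)})$. If $F=0$, then copy $0$ outputs $+1$ and $Z_t=0$. Otherwise
$(1+\eps)R_0\le F\le R_J$, so copy $0$ outputs $-1$, copy $J$ outputs $+1$, and $j\ge1$.
Since copy $j-1$ outputs $-1$ and copy $j$ outputs $+1$,
\[\frac{R_j}{1+\eps}=R_{j-1}<F<(1+\eps)R_j.\]
It follows that $(1-\eps)F\le Z_t\le(1+\eps)F$.

\medskip\noindent\textbf{Space complexity.}
We have $1/\eta=\calO(\eps^{-2}\log n)$, $L=\tilde{\calO}(\eps^{-2}\log n)$, and
$\log\frac{1}{\delta_0}=\calO(L^2\log n)$. Because of the abort rule, each copy holds at most
$HL$ list entries and $HL+1$ trackers at any time. A tracker draws its random bits only
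when it starts. The scores are rationals of $\calO(L\log\frac1\eta)$ bits and are computed
exactly. The space is thus dominated by the trackers, which together store
\[(J+1)(HL+1)\cdot\calO\left(\eta^{-2}\log^2n\cdot L^2\log n\right)
=\tilde{\calO}\left(\eps^{-11}\log^{10}n\right)\]
bits.
\end{proof}

\end{document}
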